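# A sharp time horizon for global optimality in parabolic optimal control problems with one-sided pointwise state constraints

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49K20, 35K58, 90C26, 68Q17.

*Key words and phrases.* Parabolic equation, state constraints, sufficient optimality conditions, hidden convexity, NP-hardness.

**Abstract.** We consider distributed control of a semilinear parabolic equation with continuous states, constant bounds $u_a\le u\le u_b$, and a pointwise lower bound on the state. In every space dimension, the feasible set is convex in the variable $e^{\lambda u}$ for an explicit $\lambda$. Suppose that the cost is the control energy, that $u_b>0$, and that the nonlinearity satisfies $f_y\ge0$ and $f_{yy}\ge-M$. Then every stationary point is the unique global minimizer, provided that
$$T\le T^*=\frac{\pi}{2\sqrt{Mu_b}}.$$
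No larger horizon is valid for all domains. For every $T>T^*$ we construct, in dimensions two and three, a stationary point with coercive Hessian which is not globally optimal. For every $T>T^*$ it is also NP-hard to approximate the optimal value on three-dimensional polyhedra within a certain factor larger than one.

## 1. Introduction

This paper determines how far sufficient optimality conditions for state constrained parabolic control problems can be strengthened from local to global statements. A second order condition certifies a stationary point only in a neighbourhood of unknown size. It therefore leaves open whether a computed control solves the problem.

For distributed parabolic control with pointwise state constraints, second order sufficient conditions were obtained in one space dimension by Raymond and Tröltzsch [16] and by Casas, de los Reyes and Tröltzsch [3]. Krumbiegel and Rehberg [9] reached dimensions two and three, with nonsmooth data. Under a linearized Slater condition and coercivity on an extended cone, they prove quadratic growth in an $L^\infty$-neighbourhood. Casas, Mateos and Rösch [4] obtained $L^2$-neighbourhoods, and Casas, Chrysafinos and Mateos [2] recently treated a class of systems. All these results are local. For elliptic problems, Ahmad Ali, Deckelnick and Hinze [1] showed that a stationary point is globally optimal if a norm of its adjoint state is small. That criterion depends on the state constraint through the multiplier. Tracking problems with several minimizers were found by Pighin [13] and by Christof and Hafemeyer [5].

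We work with the problem of [9], which has constant control bounds, a lower bound on the state and continuous states. In contrast to the papers above, our criteria involve neither a Hessian nor a multiplier.

- For every horizon on which the states exist, and in every dimension, the feasible set is convex in the variable $e^{\lambda u}$ (Theorem 3.1). For monotone nonlinearities our $\lambda$ is the best possible (Corollary 4.4).
- For the energy cost, with $f_y\ge0$, $f_{yy}\ge -M$ and $u_b>0$, stationary points and local minimizers are globally optimal if $T\le T^*$. For $T<T^*$, quadratic growth holds on the whole feasible set (Theorem 3.4). For the general cost of [9] with $L_{uu}\ge\nu>0$, the same holds up to a horizon which is independent of the state constraint (Theorem 3.5).
- For the same class of energy problems and every $T>T^*$, even coercivity of the Hessian on the whole space does not give global optimality (Theorem 4.3). In dimension three, the optimal value is NP-hard to approximate (Theorem 4.5). The domain is part of both constructions.
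- If upper state bounds are also allowed, the feasible set can be disconnected for every $T>0$ (Proposition 4.7).

Several ingredients have predecessors. Exponential substitutions were used by Li, Sun, Biswal and Gao [11] to convexify monotone programs in finite dimensions. That approach relies on a positive lower bound for the partial derivatives, and the heat kernel has no such bound. We use a pointwise inequality instead, proved with the classical Riccati argument of the calculus of variations. Monotone systems whose nonlinearity is already convex were studied by Rantzer and Bernhardsson [15]. The reduction of reaction-diffusion equations on domains with thin channels to ordinary differential equations goes back to Hale and Vegas [7] and Morita [12]; we prove the quantitative version that we need. Enforcing integrality by a concave cost is also classical [14].

Section 2 contains the setting and the pointwise inequality. Section 3 proves convexity and global optimality, and Section 4 gives the examples and the hardness result. The appendix supplies the estimates on domains with thin channels.

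## 2. The optimal control problem

With $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, we study
$$
\left.\begin{aligned}
\min\ J(u)&:=\iint_Q L(x,t,y,u)+\iint_\Sigma l(x,t,y),\\
y_t-\nabla\cdot\kappa\nabla y+f(x,t,y)&=u\ \text{ in }Q,\qquad y(\cdot,0)=0,\\
u_a\le u&\le u_b\ \text{ in }Q,\qquad y\ge y_c\ \text{ on }K.
\end{aligned}\right\}\tag{P}
$$
The state satisfies a homogeneous Neumann condition on $\Gamma$ and a homogeneous Dirichlet condition on $\partial\Omega\setminus\Gamma$. We write $(\mathrm P_0)$ for the case of the energy cost $J(u)=\frac12\|u\|^2$. Unmarked norms are those of $L^2(Q)$.

### 2.1. Notation and assumptions

Let $H$ be the closure in $W^{1,2}(\Omega)$ of the smooth functions vanishing near $\partial\Omega\setminus\Gamma$, and let $A=-\nabla\cdot\kappa\nabla:H\to H^*$.

**Assumption 2.1.** *$\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and $\Gamma\subset\partial\Omega$ is relatively open. The coefficient $\kappa$ is measurable, bounded, symmetric and uniformly elliptic. For every $g\in L^\infty(Q)$, the solution of $w_t+Aw=g$, $w(0)=0$, is continuous on $\overline Q$.*

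The continuity holds under the hypotheses of [9], by [9, Theorem 2.15]. For $\Gamma=\emptyset$ and $\Gamma=\partial\Omega$ it holds in every dimension, see [6]. The remaining data are subject to the following conditions.

**(A1)** The functions $f,l,L$ are measurable in $(x,t)$ and twice differentiable in the other variables. On bounded sets of these variables, uniformly in $(x,t)$, the functions and their first two derivatives are bounded and Lipschitz continuous.

**(A2)** $u_a<u_b$ are real numbers, $K\subset\overline Q$ is compact, and $y_c\in C(K)$.

**(A3)** The constant controls $u_a,u_b$ have bounded states $y_a,y_b$ on $Q$. The numbers $\gamma\ge0$ and $M>0$ satisfy
$$f_y(x,t,y)\ge-\gamma,\qquad f_{yy}(x,t,y)\ge-M\qquad\text{for }y_a(x,t)\le y\le y_b(x,t).$$

Once $y_a$ and $y_b$ exist, such numbers exist by (A1). So (A3) holds on the existence interval used in [9].

### 2.2. The state equation

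We recall some standard facts. Let
$$\mathcal Y=W^{1,2}(0,T;L^2(\Omega))\cap L^2(0,T;H)\cap C(\overline Q).$$
This space is an algebra. For $c_0,h\in L^\infty(Q)$, the problem
$$\mathcal Pz:=z_t+Az+c_0z=h,\qquad z(0)=0,$$
has a unique solution $z=Sh\in\mathcal Y$, which also belongs to $C([0,T];H)$.

Suppose that $w\in\mathcal Y$, $w(0)=0$, and $\mathcal Pw\le h$ when tested with bounded nonnegative functions from $H$. Then $w\le Sh$, as one sees by testing with $(w-Sh)^+$ and applying Gronwall's lemma. In particular, $S$ preserves order.

Put $U_{ad}=\{u\in L^\infty(Q):u_a\le u\le u_b\}$. We cut off $f$ smoothly outside an open interval containing the ranges of $y_a$ and $y_b$. The control-to-state map $G:L^\infty(Q)\to C(\overline Q)$ is then well defined. By comparison, $y_a\le G(u)\le y_b$ for $u\in U_{ad}$, so the cut-off does not change (P). By the implicit function theorem, $G$ is of class $C^2$, and
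$$G'(u)h=Sh,\qquad G''(u)[h,h]=-S\big[f_{yy}(\cdot,G(u))\,(Sh)^2\big],\tag{2.1}$$
where $c_0=f_y(\cdot,G(u))$. The feasible set is
$$\mathcal F=\{u\in U_{ad}:G(u)\ge y_c\text{ on }K\}.$$

### 2.3. A pointwise inequality for the linearized equation

Define $\lambda>0$ by
$$T=\int_0^\infty\frac{dr}{r^2+\gamma r+M/\lambda}.\tag{2.2}$$
The integral increases strictly from $0$ to $\infty$ with $\lambda$. Hence $\lambda$ is well defined and tends to zero with $T$. In the monotone case,
$$\lambda=\frac{4MT^2}{\pi^2}\qquad(\gamma=0).\tag{2.3}$$

**Lemma 2.2.** *Let $c_0,h\in L^\infty(Q)$ with $c_0\ge-\gamma$. Then*
$$M\,S[(Sh)^2]\le\lambda\,S[h^2]\qquad\text{on }\overline Q.$$

*Proof.* Let $z=Sh$. Testing its equation with $2z\varphi$, where $0\le\varphi\in H\cap L^\infty(\Omega)$, gives
$$\mathcal P(z^2)=2zh-2\kappa\nabla z\cdot\nabla z-c_0z^2\le 2zh+\gamma z^2 .$$
Take $\lambda'>\lambda$. By (2.2), the solution of
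$$\rho'=-(\rho^2+\gamma\rho+M/\lambda'),\qquad\rho(T)=0,$$
exists and is nonnegative on $[0,T]$. Therefore
$$\mathcal P(\rho z^2)\le(\rho'+\gamma\rho)z^2+2\rho zh=h^2-\frac M{\lambda'}z^2-(h-\rho z)^2 .$$
Comparison yields $0\le\rho z^2\le S[h^2]-\frac M{\lambda'}S[z^2]$. Now let $\lambda'\downarrow\lambda$. □

## 3. Convexity and global optimality

Assumption 2.1 and (A1)–(A3) are in force throughout this section.

**Theorem 3.1.** *Let $\psi\in C^2([u_a,u_b])$ satisfy $\psi'>0$ and $\psi''\ge\lambda\psi'$, for example $\psi(u)=e^{\lambda u}$. Then, for every $(x,t)\in\overline Q$, the function*
$$v\mapsto G(\psi^{-1}(v))(x,t)$$
*is concave on $\psi(U_{ad})$. In particular, $\psi(\mathcal F)$ is convex.*

*Proof.* For $u_0,u_1\in U_{ad}$ and $s\in[0,1]$ put
$$u_s=\psi^{-1}\big((1-s)\psi(u_0)+s\psi(u_1)\big),\qquad h_s=\partial_su_s.\tag{3.1}$$
This is a $C^2$ curve in $L^\infty(Q)$ with values in $U_{ad}$. Since $\psi'(u_s)h_s$ does not depend on $s$,
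$$\partial_s^2u_s=-\frac{\psi''(u_s)}{\psi'(u_s)}\,h_s^2.\tag{3.2}$$
Let $S=G'(u_s)$ and $z_s=Sh_s$. By (2.1), the positivity of $S$ and Lemma 2.2,
$$\partial_s^2G(u_s)=S\Big[-\frac{\psi''(u_s)}{\psi'(u_s)}h_s^2-f_{yy}z_s^2\Big]\le S\big[Mz_s^2-\lambda h_s^2\big]\le0.\tag{3.3}$$
□

In the rest of this section we take $\psi(u)=e^{\lambda u}$.

**Corollary 3.2.** *For $\bar u,u\in U_{ad}$ let $h=(e^{\lambda(u-\bar u)}-1)/\lambda$. Then*
$$G(u)\le G(\bar u)+G'(\bar u)h\qquad\text{on }\overline Q,$$
*and $\bar u+\theta h\in U_{ad}$ for $0\le\theta\le e^{-\lambda(u_b-u_a)}$.*

*Proof.* The curve (3.1) from $\bar u$ to $u$ has $h_0=h$, and a concave function lies below its tangent. Moreover, $h$ equals $u-\bar u$ times a function with values in $(0,e^{\lambda(u_b-u_a)}]$. □

**Remark 3.3.** If both controls are feasible, then $G'(\bar u)h\ge0$ on the active set. So $h$ lies in the linearized cone at $\bar u$, and $|u-\bar u-h|\le c|u-\bar u|^2$ pointwise. This is an explicit counterpart of [9, Theorem 4.1] which needs no Slater condition and no restriction on $d$.

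Let $\mathcal L(u,\mu)=J(u)+\int_K(y_c-G(u))\,d\mu$. We call $\bar u\in\mathcal F$ *stationary* if there is a finite measure $\mu\ge0$ on $K$ with
$$\int_K(G(\bar u)-y_c)\,d\mu=0,\qquad \mathcal L'(\bar u,\mu)(u-\bar u)\ge0\quad\text{for all }u\in U_{ad}.$$
Local minimizers are understood in the sense of $L^\infty(Q)$.

**Theorem 3.4.** *Assume $\lambda u_b\le1$. For $\gamma=0$ and $u_b>0$ this means*
$$T\le T^*:=\frac{\pi}{2\sqrt{Mu_b}}.$$
*Let $\bar u$ be a stationary point or a local minimizer of $(\mathrm P_0)$. Then $\bar u$ is the unique global minimizer, and*
$$J(u)\ge J(\bar u)+\frac{1-\lambda u_b}{2+\lambda(u_b-u_a)}\,\|u-\bar u\|^2\qquad\text{for all }u\in\mathcal F.$$

*Proof.* Let $u\in\mathcal F$, let $u_s$ be the curve (3.1) from $\bar u$ to $u$, and put $q(s)=J(u_s)$.

We first show $q'(0)\ge0$. For a local minimizer this holds because $u_s\in\mathcal F$. For a stationary point, Corollary 3.2 gives
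$$q'(0)=J'(\bar u)h_0\ge\int_KG'(\bar u)h_0\,d\mu\ge\int_K(G(u)-G(\bar u))\,d\mu\ge0.$$
In both cases,
$$J(u)-J(\bar u)\ge\int_0^1(1-s)\,q''(s)\,ds.\tag{3.4}$$

Next we use $\partial_s^2u_s=-\lambda h_s^2$, Taylor's formula and the elementary inequality $e^r-1-r\ge r^2/(2+|r|)$. They give, almost everywhere in $Q$,
$$\int_0^1(1-s)h_s^2\,ds=\frac{h_0-(u-\bar u)}{\lambda}\ge\frac{(u-\bar u)^2}{2+\lambda(u_b-u_a)}.\tag{3.5}$$
For the energy cost,
$$q''(s)=\iint_Q(1-\lambda u_s)h_s^2\ge(1-\lambda u_b)\|h_s\|^2,$$
and the growth estimate follows.

If $u\ne\bar u$ and $0<s<1$, then $u_s<u_b$ and $h_s\neq0$ wherever $u$ and $\bar u$ differ. Hence $q''(s)>0$, which gives uniqueness also for $\lambda u_b=1$. □

For example, if $f(y)=y^3$ and $-u_a=u_b=R$, then $|y|\le R^{1/3}$ and one may take $M=6R^{1/3}$. The theorem applies for $T\le\pi/(2\sqrt6\,R^{2/3})$, whatever the domain, the coefficient and the lower state bound.

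**Theorem 3.5.** *Let the assumptions hold on $(0,T_1)$, and let $L_{uu}\ge\nu>0$. There are $T_0\in(0,T_1]$ and $\delta>0$, independent of $K$ and $y_c$, with the following property. If $T\le T_0$ and $\bar u$ is a stationary point or a local minimizer of (P), then*
$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|^2\qquad\text{for all }u\in\mathcal F.$$

*Proof.* The derivation of (3.4) and (3.5) did not use the form of $J$. So it suffices to show $q''(s)\ge\frac\nu2\|h_s\|^2$ for small $T$. The constants below are independent of $T\le T_1$, of the controls and of the state constraint.

We omit the index $s$ and write $w=\partial_s^2G(u_s)$. Then
$$q''=\iint_Q\big(L_{uu}h^2+2L_{yu}zh+L_{yy}z^2-\lambda L_uh^2+L_yw\big)+\iint_\Sigma\big(l_{yy}z^2+l_yw\big).$$
The energy estimate and the trace theorem give $\|z\|\le cT\|h\|$ and $\|z\|_{L^2(\Sigma)}^2\le cT\|h\|^2$. By the identity in (3.3), (A1) and Lemma 2.2, we have $|w|\le c\lambda\zeta$, where $\zeta=S[h^2]\ge0$.

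To estimate $\zeta$, put $\Lambda(\varphi)=\int_\Omega\varphi+\int_{\partial\Omega}\varphi$, and let $\chi\in H$ solve $(A+1)\chi=\Lambda$. Then $\chi\ge0$. Since $\Lambda$ is continuous on $W^{1,1}(\Omega)$, Stampacchia's truncation argument [17] shows that $\chi$ is bounded. Testing the equation for $\zeta$ with $\chi$ gives
$$\frac d{dt}\int_\Omega\zeta\chi+\Lambda(\zeta)\le c\int_\Omega h^2+(1+\gamma)\int_\Omega\zeta\chi .$$
By Gronwall's lemma, $\iint_Q\zeta+\iint_\Sigma\zeta\le c\|h\|^2$. Altogether,
$$q''\ge\big(\nu-c(T+\lambda)\big)\|h\|^2,$$
and $\lambda\to0$ as $T\to0$. □

## 4. Beyond the critical horizon

In all examples, $d\in\{2,3\}$, $\Omega$ is a strongly Lipschitz polyhedron, $\Gamma=\partial\Omega$, and $\kappa=kI$ with a large constant $k$. Rescaling $x$ turns $\kappa$ into the identity and multiplies the energy by a constant.

### 4.1. Networks of cells

**Definition 4.1.** *Let $N,k\ge1$, and define $a>0$ by $a^{d-1}=k^{-3/2}$. An $(N,k)$-network is a bounded Lipschitz domain which is the disjoint union of at most $N$ cells and at most $N$ channels with the following properties.*

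*i) Each cell $C_i$ is a Lipschitz domain with $1\le|C_i|\le N$ which contains a ball $B(x_i,\frac14)$. Every $v\in W^{1,2}(C_i)$ with mean value zero satisfies*
$$\|v\|_{L^2(C_i)}+\|v\|_{L^4(\partial C_i)}\le N\|\nabla v\|_{L^2(C_i)}.\tag{4.1}$$

*ii) Each channel is congruent to $[0,1]\times(0,a)^{d-1}$. Its end faces lie in the boundaries of two different cells.*

*iii) The closures of the cells are pairwise disjoint, and so are the closures of the channels. A closed channel meets the closed cells only in its closed end faces.*

For a channel $e$ from $C_i$ to $C_j$, let $x_e(s)$ be the point of its axis at distance $s$ from the end at $C_i$. A *dumbbell* consists of two fixed boxes joined by one channel, attached in the interiors of two faces. In that case $N$ does not depend on $k$.

We compare the state with solutions of
$$\dot Y+f(Y)=U,\qquad Y(0)=0.\tag{4.2}$$
The next result is proved in the appendix.

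**Proposition 4.2.** *Let $f:\mathbb R\to\mathbb R$ be bounded and Lipschitz continuous, let $\Omega$ be an $(N,k)$-network, and let $|u|\le R$. Let $y$ solve $y_t-k\Delta y+f(y)=u$ with homogeneous Neumann and initial conditions. Let $Y_i$ solve (4.2) with $U=U_i$, the mean value of $u$ over $C_i$. Then, for $t\in[0,T]$, $s\in(0,1)$ and every channel $e$ from $C_i$ to $C_j$,*
$$|y(x_i,t)-Y_i(t)|\le cN^2k^{-1/8},$$
$$|y(x_e(s),t)-(1-s)Y_i(t)-sY_j(t)|\le\frac{cN^2k^{-1/8}}{s(1-s)}.$$
*The constant $c$ depends only on $f$, $R$ and $T$.*

### 4.2. A family of nonlinearities

Let $M>0$, $u_a<u_b$, $u_b>0$ and $T>T^*$. We can then choose $b$ and $\omega$ with
$$\max\{0,u_a\}<b<u_b,\qquad\frac\pi2<\omega T<\pi,\qquad\omega^2<Mb.$$
We call $\phi\in C^\infty(\mathbb R)$ a *profile* if $\phi'\ge0$ has compact support and $|\phi''|\le1$. For small $\varepsilon>0$ put
$$f(y)=\big(b^2+2\varepsilon^2\omega^2\phi(y/\varepsilon)\big)^{1/2},\qquad F(y)=\int_0^yf.\tag{4.3}$$
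Then $ff'=\varepsilon\omega^2\phi'$ and $ff''+f'^2=\omega^2\phi''$. Hence, uniformly on $\mathbb R$ and for small $\varepsilon$,
$$f=b+O(\varepsilon^2),\qquad0\le f'=O(\varepsilon),\qquad|f''|\le\omega^2/b+O(\varepsilon^2)\le M.$$
So (A3) holds with $\gamma=0$.

If $Y=\varepsilon\xi$ solves (4.2), then expanding $(\dot Y+f(Y))^2$ gives
$$\frac12\int_0^TU^2=\frac{b^2T}2+F(\varepsilon\xi(T))+\varepsilon^2I(\xi),\qquad I(\xi)=\int_0^T\Big(\frac12\dot\xi^2+\omega^2\phi(\xi)\Big).\tag{4.4}$$

### 4.3. Second order conditions do not give global optimality

**Theorem 4.3.** *Let $d\in\{2,3\}$, $M>0$, $u_a<u_b$, $u_b>0$ and $T>T^*$. There is a problem $(\mathrm P_0)$ on a dumbbell, with $f_y\ge0$ and $|f_{yy}|\le M$ for all $y$, and with a single constraint $y(x_0,T)\ge0$, which has a stationary point $\bar u$ with multiplier $\mu$ such that:*

*i) the linearized Slater condition $\big(G(\bar u)+G'(\bar u)(u_b-\bar u)\big)(x_0,T)>0$ holds;*

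*ii) $\mathcal L''(\bar u,\mu)h^2=\|h\|^2$ for all $h\in L^\infty(Q)$;*

*iii) $\bar u$ is a strict local minimizer, but not a global minimizer.*

*Proof. Step 1: two controls for (4.2).* The function $\xi(t)=-\sin(\pi t/2T)$ satisfies $\int_0^T(\dot\xi^2-\omega^2\xi^2)<0$.

For $r>0$, let $\phi'$ be a mollification, with radius $r$, of $s\mapsto(2-|s+2+2r|)^+$, and let $\phi(0)=0$. This profile vanishes on $[-r,\infty)$. As $r\to0$, it tends to $-s^2/2$ uniformly on $[-1,0]$. Fix $r$ with $I(\xi)<0$.

We have $F(-\varepsilon)=-b\varepsilon+O(\varepsilon^3)$. By (4.4), we can fix $\varepsilon$ so small that $U^1=\varepsilon\dot\xi+f(\varepsilon\xi)$ takes values in $[u_a,u_b]$ and
$$\frac12\int_0^T(U^1)^2=\frac{b^2T}2-b\varepsilon-\beta\qquad\text{with some }\beta>0.$$
This control steers (4.2) to $-\varepsilon$.

For $\alpha\in(0,\frac12)$ put $\eta=(\alpha\varepsilon+\alpha^2)/(1-\alpha)$. Since $f=b$ on $[0,\infty)$, the constant control $U^2=b+\eta/T$ steers (4.2) to $\eta$. We fix $\alpha$ so small that $U^2\le u_b$ and
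$$\frac\alpha2\int_0^T(U^1)^2+\frac{1-\alpha}2\int_0^T(U^2)^2=\frac{b^2T}2-\alpha\beta+O(\alpha^2)<\frac{b^2T}2.\tag{4.5}$$

*Step 2: an auxiliary convex problem.* Take a dumbbell with $|C_1|=1$ and $|C_2|=(1-\alpha)/\alpha$, and put $x_0=x_e(1-\alpha)$. Below, $o(1)$ refers to $k\to\infty$.

Consider $(\mathrm P_0)$ with the constant nonlinearity $b$ and the constraint $y(x_0,T)\ge0$. This problem is strictly convex, and the control $u_b$ satisfies the state constraint strictly. So it has a unique solution $\bar u$, with a state $\bar y$ and a multiplier $\mu$.

The control $b$ is feasible, so $J(\bar u)\le J(b)$. Together with Proposition 4.2 this gives
$$\frac12\|\bar u-b\|^2\le-b\iint_Q(\bar u-b)=-\frac b\alpha\,\bar y(x_0,T)+o(1)\le o(1).\tag{4.6}$$
In particular, $J(\bar u)=b^2T/(2\alpha)+o(1)$.

*Step 3: the example.* We now use the nonlinearity $(x,t,y)\mapsto f(y-\bar y(x,t))$. It equals $b$ for $y\ge\bar y-r\varepsilon$. Thus $G$ coincides with the affine map of Step 2 in an $L^\infty$-neighbourhood of $\bar u$. This proves stationarity, i), ii) and strict local optimality.

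Let $\hat u$ equal $U^i$ on $C_i$ and $b$ in the channel. The difference $G(\hat u)-\bar y$ solves the equation of Proposition 4.2 with right hand side $\hat u-\bar u+b$. By (4.6), the cell averages of this right hand side tend to $U^1$ and $U^2$ in $L^2(0,T)$. Hence
$$(G(\hat u)-\bar y)(x_0,T)\to-\alpha\varepsilon+(1-\alpha)\eta=\alpha^2>0.$$
For large $k$ the control $\hat u$ is therefore feasible, and $J(\hat u)<J(\bar u)$ by (4.5). □

So the local conclusion of [9, Theorem 4.2] cannot be made global for any $T>T^*$, however large a cone is used. The example also identifies all smooth pointwise substitutions which convexify the feasible sets.

**Corollary 4.4.** *Fix $d\in\{2,3\}$, $T,M>0$ and $u_a<u_b$. Let $\psi\in C^2([u_a,u_b])$ with $\psi'>0$. Then $\psi(\mathcal F)$ is convex for all problems with these data and $\gamma=0$ if and only if*
$$\psi''\ge\frac{4MT^2}{\pi^2}\,\psi'\qquad\text{on }[u_a,u_b].$$

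*Proof.* Sufficiency follows from Theorem 3.1 and (2.3).

Suppose the inequality fails. Choose $\lambda'\in(0,\lambda)$ and an interval $[u_1,u_2]\subset[u_a,u_b]$ with $0<u_2-u_1<1/\lambda'$ on which $\psi''\le\lambda'\psi'$. Put $m=u_2-1/\lambda'$.

Since $T>\frac\pi2\sqrt{\lambda'/M}$, Theorem 4.3 applies to the control bounds $u_1-m$ and $u_2-m=1/\lambda'$. Add $m$ to the controls and to the nonlinearity of that example, and let $\mathcal F$ be the feasible set of the resulting equation with bounds $u_a,u_b$. Then $\frac12\|u-m\|^2$ has a local minimizer on $\mathcal F\cap\{u_1\le u\le u_2\}$ which is not global.

If $\psi(\mathcal F)$ were convex, the curve (3.1) from this point to a better one would stay in that set. By (3.2), the second derivative of the cost along the curve is
$$\iint_Q\Big(1-(u_s-m)\frac{\psi''(u_s)}{\psi'(u_s)}\Big)h_s^2\ge0,$$
because $0<u_s-m\le1/\lambda'$. So the cost is convex along the curve, which contradicts local minimality. □

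### 4.4. Hardness of approximation

A *polyhedral instance* of $(\mathrm P_0)$ consists of:

- a strongly Lipschitz polyhedron $\Omega\subset\mathbb R^3$, given as a list of cubes of a rational lattice;
- a positive integer $k$;
- finitely many constraints $y(x,T)\ge y_c(x)$ with rational $x$ and $y_c(x)$, all satisfied strictly by $G(u_b)$.

All integers are written in unary. The data $T,u_a,u_b,f$ are fixed and are not part of the input.

**Theorem 4.5.** *Let $M>0$, $u_a<u_b$, $u_b>0$ and $T>T^*$. There are a smooth bounded function $f=f(y)$, with $f'\ge0$ and $|f''|\le M$, and a number $\varepsilon_0>0$, such that approximating the optimal value of polyhedral instances within the factor $1+\varepsilon_0$ is NP-hard.*

The proof rests on the concavity of the minimal energy in a single cell.

**Lemma 4.6.** *There are a profile, a rational $\varepsilon>0$ and a positive function $V\in C^2([-2,2])$, with $V'>0$ and $V''<0$, such that the following holds for $f$ from (4.3) and all $|\theta|\le2$.*

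*i) Some control $U_\theta$ with values in $[u_a,u_b]$ steers (4.2) to $\varepsilon\theta$ and has $\frac12\int_0^TU_\theta^2=V(\theta)$.*

*ii) If $U\in L^2(0,T)$ and $Y(T)\ge\varepsilon\theta$, then $\frac12\int_0^TU^2\ge V(\theta)$.*

*Moreover, $T(u_b-\sup f)>\varepsilon$.*

*Proof.* Choose a profile with $\phi(s)=-\frac12(s-3)^2$ on $[3-8/\sin\omega T,\,2]$. For $|\theta|\le2$ let
$$\xi_\theta(t)=3-\frac{3\sin\omega(T-t)+(3-\theta)\sin\omega t}{\sin\omega T}.$$
Both sines in the numerator are nonnegative, and their sum is at least $\sin\omega T$. So $\xi_\theta$ takes values in the above interval, and it solves
$$\ddot\xi=\omega^2\phi'(\xi),\qquad\xi(0)=0,\quad\xi(T)=\theta.$$
Since $\phi''\ge-1$ and $\omega<\pi/T$, Wirtinger's inequality shows that $I$ is convex on the functions with these end values. Hence $\xi_\theta$ minimizes $I$ among them. Furthermore,
$$\frac d{d\theta}I(\xi_\theta)=\dot\xi_\theta(T),\qquad\frac{d^2}{d\theta^2}I(\xi_\theta)=\omega\cot\omega T<0.$$

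Put $U_\theta=\varepsilon\dot\xi_\theta+f(\varepsilon\xi_\theta)=b+O(\varepsilon)$ and $V(\theta)=\frac12\int_0^TU_\theta^2$. By (4.4),
$$V'=\varepsilon b+O(\varepsilon^2),\qquad V''=\varepsilon^2\big(\omega\cot\omega T+O(\varepsilon)\big).$$
For small $\varepsilon$ we obtain the signs of $V'$ and $V''$, assertion i) and the last assertion. By (4.4), we also obtain ii) in the case $Y(T)=\varepsilon\theta$.

Finally, the zero control leads to $Y(T)\le-T\inf f<-2\varepsilon$ for small $\varepsilon$. So if $U$ leads to $Y(T)>\varepsilon\theta$, then $rU$ leads to $\varepsilon\theta$ for some $r\in(0,1)$. This proves ii). □

*Proof of Theorem 4.5.* Let $\tau$ denote the size of a smallest vertex cover of a graph with $n$ vertices. Håstad [8, proof of Theorem 8.1] showed that, for every small $r>0$, it is NP-hard to distinguish $\tau\le(\frac34+r)n$ from $\tau\ge(\frac78-r)n$. Adding a vertex adjacent to all others increases both $n$ and $\tau$ by one. So it is NP-hard to distinguish $\tau\le0.76\,n$ from $\tau\ge0.87\,n$ for connected graphs.

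*Step 1: the instance.* Take $f,\varepsilon,V$ from Lemma 4.6 and put
$$\Phi(\vartheta)=(1+\sigma)V(\vartheta)+V(1-\vartheta).$$
Since $V$ is strictly concave, we can fix a rational $\sigma\in(0,1)$ with $\Phi(\frac12)\ge\Phi(1)$. Let
$$D=\Phi(1)-\Phi(0)=\sigma(V(1)-V(0))>0.$$
By concavity,
$$\Phi\ge\Phi(0)\ \text{ on }[0,1],\qquad\Phi\ge\Phi(0)+D\ \text{ on }[\tfrac12,1].\tag{4.7}$$

Given a connected graph on $\{1,\dots,n\}$, add the vertices $n+i$ and the edges $\{i,n+i\}$ for $i\le n$. Lemma 5.1 provides an $(N,k)$-network with $N\le cn^2$, one cell per vertex and one channel per edge. Its cells have volumes $|C_i|=(1+\sigma)v_0$ and $|C_{n+i}|=v_0$ for $i\le n$. For all cells and channels we impose
$$y(x_i,T)\ge0,\qquad y(x_e(\tfrac12),T)\ge\varepsilon/2.$$
The state $G(u_b)$ is constant in space and exceeds $\varepsilon$ at time $T$, so it satisfies these constraints strictly.

Let $\delta\in(0,1)$ be a constant to be fixed below. Choose an integer $k^{1/8}$ of order $N^2/(\varepsilon\delta)$, so that both errors in Proposition 4.2, for $s=\frac12$, are at most $\varepsilon\delta$ and the channels have total volume at most $\delta$. The instance is then constructed in polynomial time. In what follows, $c$ is independent of the graph and of $\delta$.

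*Step 2: a lower bound.* Let $u$ be feasible and put
$$\vartheta_i=\min\{Y_i(T)/\varepsilon+\delta,\,1\}.$$
By Proposition 4.2, $\vartheta_i\in[0,1]$, and $\vartheta_i+\vartheta_j\ge1$ for every edge. In particular, $\vartheta_{n+i}\ge1-\vartheta_i$, and $\{i\le n:\vartheta_i\ge\frac12\}$ is a vertex cover of the original graph.

Jensen's inequality, Lemma 4.6 ii) and (4.7) yield
$$J(u)\ge\sum_{i=1}^{2n}|C_i|\,V(\vartheta_i-\delta)\ge v_0\sum_{i=1}^n\big(\Phi(\vartheta_i)-c\delta\big)\ge v_0\big(n\Phi(0)+D\tau-cn\delta\big).$$

*Step 3: an upper bound.* Let $(\vartheta_i)_{i\le n}$ be the indicator of a smallest vertex cover, and put $\vartheta_{n+i}=1-\vartheta_i$. Take $u=U_{\vartheta_i+\delta}$ on $C_i$ and $u=b$ in the channels. By Proposition 4.2 this control is feasible, and
$$J(u)\le v_0\big(n\Phi(0)+D\tau+cn\delta\big).$$

Now fix $\delta$ with $c\delta\le0.01\,D$. The optimal value, divided by $nv_0$, is at most $\Phi(0)+0.77D$ if $\tau\le0.76\,n$. It is at least $\Phi(0)+0.86D$ if $\tau\ge0.87\,n$. These two positive numbers do not depend on the graph. Any $\varepsilon_0>0$ for which $(1+\varepsilon_0)^2$ is less than their ratio has the asserted property. □

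### 4.5. Two-sided state constraints

The results of Section 3 need the state constraint to be one-sided.

**Proposition 4.7.** *Let $d\in\{2,3\}$, $T>0$ and $u_a<u_b$. Let $f=f(y)$ be smooth, bounded and Lipschitz continuous, with $f''(0)<0$. On a suitable dumbbell, one upper and one lower pointwise state constraint define a feasible set which is disconnected in $L^2(Q)$.*

*Proof.* Choose $t_2\le T$ so small that, up to time $t_2$, all solutions of (4.2) with $u_a\le U\le u_b$ stay in an interval where $f''<0$. Let $t_1=t_2/2$. The attainable values $Y(t_1)$ form an interval $[\beta-r,\beta+r]$ with $r>0$, whose end points belong to $u_a$ and $u_b$.

Let $\Psi$ map $Y(t_1)$ to $Y(t_2)$ under the control $u_b$. On that interval, $\Psi'=\exp\big(-\int_{t_1}^{t_2}f'(Y)\big)$ is positive and strictly increasing. So there is $\delta\in(0,r/2)$ with
$$\Psi(\beta+2\delta)+2\delta<m:=\tfrac12\big(\Psi(\beta-r)+\Psi(\beta+r)\big).$$
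Take a dumbbell for which the error in Proposition 4.2 at $x_0=x_e(\frac12)$ is less than $\delta$, and impose
$$y(x_0,t_1)\le\beta+\delta,\qquad y(x_0,t_2)\ge m-\delta.$$

For $i=1,2$, the control which equals $u_a$ on $C_i\times(0,t_1)$ and $u_b$ elsewhere is feasible. Thus the continuous functional $u\mapsto Y_1(t_1)-Y_2(t_1)$ takes both signs on the feasible set.

If it vanished at a feasible control, then $Y_1(t_1)=Y_2(t_1)\le\beta+2\delta$. This would give $y(x_0,t_2)\le\Psi(\beta+2\delta)+\delta<m-\delta$, a contradiction. □

The horizon $T^*$ is optimal for the class of all domains. We do not know the optimal horizon for a prescribed domain, or whether an analogue of Theorem 4.5 holds in the plane. For $T\le T^*$ we have proved that $(\mathrm P_0)$ is a convex problem in $e^{\lambda u}$, but we have not analysed the cost of solving a discretization of it.

## 5. Appendix

### 5.1. The proof of Proposition 4.2

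Put $g=u-f(y)$. Then $|g|\le c$, and $|y|\le c$ by comparison. Since $|\Omega|\le2N^2$, testing the equation with $y_t$ gives
$$\|\nabla y(t)\|_{L^2(\Omega)}\le cNk^{-1/2}\qquad\text{for all }t\in[0,T].\tag{5.1}$$
Let $m_i(t)$ be the mean value of $y(t)$ over $C_i$. By (4.1),
$$\|y(t)-m_i(t)\|_{L^2(C_i)}+\|y(t)-m_i(t)\|_{L^4(\partial C_i)}\le cN^2k^{-1/2}.\tag{5.2}$$

*Step 1: mean values.* Let $\chi_i$ equal one on $C_i$, decrease linearly to zero along the adjacent channels, and vanish elsewhere. The channels have total volume at most $Nk^{-3/2}$, so $\|\nabla\chi_i\|_{L^2(\Omega)}\le N^{1/2}k^{-3/4}$. Testing with $\chi_i$ and using (5.1), we find
$$\Big|\int_\Omega\chi_iy(t)-\int_0^t\!\!\int_\Omega\chi_ig\Big|\le cN^{3/2}k^{-1/4}.$$
The channels contribute at most $cNk^{-3/2}$ to these integrals. By (5.2), the mean value of $f(y)$ over $C_i$ differs from $f(m_i)$ by at most $cN^2k^{-1/2}$. Dividing by $|C_i|\ge1$, we obtain
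$$\Big|m_i(t)-\int_0^t\big(U_i-f(m_i)\big)\Big|\le cN^2k^{-1/4}.$$
Gronwall's lemma gives
$$|m_i-Y_i|\le cN^2k^{-1/4}.\tag{5.3}$$

*Step 2: the points $x_i$.* Extend $y$ and $g$ by zero to negative times. In the time variable $kt$, the function $y$ is a bounded solution of the heat equation with right hand side $g/k$. The interior gradient estimate for this equation [10] gives, uniformly in $k\ge1$ and $t\le T$,
$$|\nabla y|\le c/r\ \text{ on }B(x,r/2),\qquad\text{whenever }B(x,r)\subset\Omega,\ r\le1.\tag{5.4}$$
We apply this on $B(x_i,\frac14)$ and average over $B(x_i,\varrho)$ with $\varrho=k^{-1/8}/8$. By (5.2) and $d\le3$,
$$|y(x_i,t)-m_i(t)|\le c\varrho+c\varrho^{-d/2}N^2k^{-1/2}\le cN^2k^{-1/8}.$$
Together with (5.3), this is the first assertion.

*Step 3: the channels.* Let $\eta(s,t)$ be the mean value of $y$ over the cross section of $e$ at position $s$. Testing with functions of $s$ alone shows $|\eta_t-k\eta_{ss}|\le c$ on $(0,1)\times(0,T)$.

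The end faces have area $k^{-3/2}$. Hölder's inequality and (5.2) therefore give
$$|\eta(0,t)-m_i(t)|+|\eta(1,t)-m_j(t)|\le ck^{3/8}N^2k^{-1/2}=cN^2k^{-1/8}.$$
The function $E=\eta-(1-s)Y_i-sY_j$ vanishes at $t=0$ and satisfies $|E_t-kE_{ss}|\le c$. By (5.3) and the maximum principle,
$$|E|\le cN^2k^{-1/8}+ck^{-1}s(1-s).$$

It remains to pass from the mean value to the point value. Repeated even reflection across the lateral faces of the channel extends $y$ to a bounded weak solution on the slab $(0,1)\times\mathbb R^{d-1}$, with bounded right hand side. There (5.4) applies with $r=s(1-s)$ at every point of the cross section. Since $a\le k^{-3/4}$,
$$|y(x_e(s),t)-\eta(s,t)|\le\frac{ca}{s(1-s)}\le\frac{ck^{-3/4}}{s(1-s)}.$$
This proves the second assertion. □

### 5.2. Realization of graphs

**Lemma 5.1.** *Fix a rational $\sigma\in(0,1)$. Let a connected graph on $\{1,\dots,2n\}$ be given, and let $k^{1/8}$ be a positive integer. There is a strongly Lipschitz $(N,k)$-network in $\mathbb R^3$, with $N\le cn^2$, whose cells and channels correspond to the vertices and edges. Its cells satisfy $|C_i|=(1+\sigma)v_0$ and $|C_{n+i}|=v_0$ for $i\le n$, where $v_0=48n+19$. A list of lattice cubes describing it can be computed in time polynomial in $n$ and $k$.*

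*Proof.* Put $\ell=8n+3$, so that $v_0=6\ell+1$. Let $\ell_i=\ell+\sigma v_0/3$ for $i\le n$, and $\ell_i=\ell$ for $i>n$. The cell $C_i$ is the union of a lower bar, a post and an upper bar:
$$(0,\ell_i)\times(4i,4i+3)\times(-1,0),$$
$$(4i+1,4i+2)^2\times[0,1],$$
$$(4i,4i+3)\times(0,\ell)\times(1,2).$$
Its volume is $3\ell_i+3\ell+1$, as required. We take the centre of the post as $x_i$.

For an edge $\{i,j\}$ with $i<j$, and with $a=k^{-3/4}$, we add the channel
$$(4j+1,4j+1+a)\times(4i+1,4i+1+a)\times[0,1].$$
It joins the lower bar of $C_i$ to the upper bar of $C_j$. The disjointness conditions of Definition 4.1 hold by construction. Each post and each channel is attached in the interior of a face, so the union is strongly Lipschitz. It is connected because the graph is.

To verify (4.1), write $C_i$ as a union of $O(n)$ open unit cubes whose closures cover $\overline{C_i}$, such that any two are linked by a chain with successive overlaps of volume at least $\frac12$. On a unit cube, (4.1) holds with an absolute constant, by the Poincaré and trace inequalities. The mean values of $v$ over two successive cubes therefore differ by at most $c\|\nabla v\|_{L^2(C_i)}$. Summing along the chains and then over the cubes gives (4.1) with a constant $cn^2$.

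There are $O(n^2)$ channels, and the cells have volume $O(n)$, so $N\le cn^2$ is admissible. Finally, all coordinates are $O(n)$ and are integer multiples of $a/(3q)$, where $q$ is the denominator of $\sigma$. This proves the last assertion. □

## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., 65 (2016), pp. 261–288.

[2] E. Casas, K. Chrysafinos and M. Mateos, *Optimal control of a class of reaction-diffusion systems with pointwise state constraints*, arXiv:2610.08114.

[3] E. Casas, J. C. de los Reyes and F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim., 19 (2008), pp. 616–643.

[4] E. Casas, M. Mateos and A. Rösch, *New second order sufficient optimality conditions for state constrained parabolic control problems*, arXiv:2401.17621.

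[5] C. Christof and D. Hafemeyer, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, Math. Control Relat. Fields, 12 (2022), pp. 421–431.

[6] K. Disser, A. F. M. ter Elst and J. Rehberg, *Hölder estimates for parabolic operators on domains with rough boundary*, Ann. Sc. Norm. Super. Pisa Cl. Sci., 17 (2017), pp. 65–79.

[7] J. K. Hale and J. Vegas, *A nonlinear parabolic equation with varying domain*, Arch. Rational Mech. Anal., 86 (1984), pp. 99–123.

[8] J. Håstad, *Some optimal inapproximability results*, J. ACM, 48 (2001), pp. 798–859.

[9] K. Krumbiegel and J. Rehberg, *Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints*, SIAM J. Control Optim., 51 (2013), pp. 304–331. Numbering refers to WIAS Preprint 1700 (2012).

[10] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, 1968.

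[11] D. Li, X. L. Sun, M. P. Biswal and F. Gao, *Convexification, concavification and monotonization in global optimization*, Ann. Oper. Res., 105 (2001), pp. 213–226.

[12] Y. Morita, *Reaction-diffusion systems in nonconvex domains: invariant manifold and reduced form*, J. Dynam. Differential Equations, 2 (1990), pp. 69–115.

[13] D. Pighin, *Nonuniqueness of minimizers for semilinear optimal control problems*, arXiv:2002.04485.

[14] M. Raghavachari, *On connections between zero-one integer programming and concave programming under linear constraints*, Oper. Res., 17 (1969), pp. 680–684.

[15] A. Rantzer and B. Bernhardsson, *Control of convex-monotone systems*, Proc. 53rd IEEE Conference on Decision and Control, 2014.

[16] J.-P. Raymond and F. Tröltzsch, *Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints*, Discrete Contin. Dyn. Syst., 6 (2000), pp. 431–450.

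[17] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier, 15 (1965), pp. 189–258.
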